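\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Correctness Proof for\\ Lattice-Linear Predicate Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Garg's theorem on the parallel algorithm $LLP$.
The theorem says that $LLP$ finds the least vector in a bounded box that
satisfies a lattice-linear predicate, if there is one, provided that every
advance has size at least a fixed $\delta>0$. Our proof maintains no loop
invariant. It takes any feasible vector and observes that the last state of
the run below that vector is the output. Under the same assumption on
advances, the argument also shows that $LLP$ returns the infimum of the
feasible vectors for an arbitrary satisfiable predicate, and it improves the
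bound on the number of rounds from a sum over the components to a maximum.
These two additions require the exact test for forbidden indices with which
$LLP$ is defined.
\end{abstract}

\section{Introduction}
We revisit the main theorem of Garg's method of {\em lattice-linear predicate
detection} \cite{garg2018,garg2020}. The method treats stable marriage,
shortest paths and market clearing prices, with or without side constraints,
as searches for the least feasible vector in a lattice. One algorithm, called
$LLP$, performs all these searches. It starts at zero and keeps raising those
components that cannot stay where they are. Its correctness, for
lattice-linear predicates and advances of size at least $\delta>0$, is
Theorem~1 of \cite{garg2018}. How little is needed to prove it?

In this paper, we prove the theorem directly from the definitions, with one
extremal choice. The problem-specific verifications of lattice-linearity in
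\cite{garg2018} are separate results, which we neither use nor reprove.

We note that the original proof is already short. After bounding the number
of rounds, it introduces an invariant quantified over all indices and all
vectors, preserves it by a case analysis, and applies it to each of the two
exits of the algorithm. Alves and Garg \cite{alves2026} restate the algorithm
with an informal justification. The leanest related proofs that we know are
those of Apt \cite[Lemma~1]{apt1999} and of Garg and Garg
\cite[Theorem~1]{garggarg2026} for iterations of monotone maps. They fix a
solution and show by induction that the iterates stay below it.

Our proof has two steps. The first is the usual remark that the run is finite
and that a returned vector is feasible. The second is to take any feasible
$V$ and look at the last state below $V$. No round can start there, so that
state is the output. The device of a last state below a solution is borrowed.
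Demange, Gale and Sotomayor \cite{dgs1986} use it in a proof by contradiction
that their auction finds the minimum prices, and it mirrors the argument by
first rejection of Gale and Shapley \cite{gs1962}. Our contribution is to
observe that, for $LLP$, it replaces both the invariant and the analysis of
the exits.

We get two outcomes. First, we recover the whole theorem, including the
existence of the least feasible vector, the detection of infeasibility, and
the bound on the number of rounds. Second, we see that lattice-linearity is
needed only to make the output feasible. For any satisfiable predicate, $LLP$
with the exact test for forbidden indices and advances of at least $\delta$
returns the infimum $m$ of the feasible vectors within
$\max_j\lfloor m[j]/\delta\rfloor$ rounds.

Section~\ref{sec:llp} gives the definitions and the proof.
Section~\ref{sec:any} treats arbitrary predicates and the number of rounds.
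Section~\ref{sec:conc} closes with two questions.

\section{Lattice-Linear Predicates}
\label{sec:llp}
Fix $n\ge1$ and a vector $T\in\mathbf{R}_{\ge0}^n$. The search space is
$L=\{G\in\mathbf{R}^n : 0\le G\le T\}$, ordered componentwise, and we say
that $G$ is {\em below} $H$ if $G\le H$. Given a predicate $B$ on $L$, a
vector of $L$ is {\em feasible} if it satisfies $B$. Both of our theorems and
their proofs hold unchanged when all vectors, and the function $\alpha$
defined below, are restricted to integers.

\begin{definition}[Forbidden Index \cite{chase1998}]
An index $j$ is {\em forbidden} in $G\in L$ if no feasible $H\ge G$ has
$H[j]=G[j]$.
\end{definition}

\begin{definition}[Lattice-Linear Predicate \cite{chase1998}]
The predicate $B$ is {\em lattice-linear} if every infeasible $G\in L$ has a
forbidden index.
\end{definition}

The algorithm is also told how far a forbidden index may be raised. The next
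definition is the $\alpha$-forbidden condition of
\cite[Definition~3]{garg2018}, written in contrapositive form.

\begin{definition}[Advancement Function]
An {\em advancement function} gives, for each index $j$ forbidden in $G$, a
number $\alpha(G,j)>G[j]$ such that
\begin{equation}\label{eq:adv}
\alpha(G,j)\le H[j]\quad\text{for every feasible } H\ge G.
\end{equation}
\end{definition}

For example, take integer vectors with $T=(3,3)$, and let
$B\equiv(G[1]\ge1)\wedge(G[2]>G[1])$. If the first conjunct fails then index
$1$ is forbidden, and if the second fails then index $2$ is. So $B$ is
lattice-linear. Over the integers, $\alpha(G,j)=G[j]+1$ is always an
advancement function.

\begin{figure}[htb]
\centering
{\small
\fbox{\begin{minipage}{0.92\columnwidth}
\begin{tabbing}
xx\=\kill
$G:=0$;\\
{\bf while} some index is forbidden in $G$ {\bf do}\\
\> {\bf if} $\alpha(G,j)>T[j]$ for a forbidden $j$ {\bf then return} null;\\
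\> $G[j]:=\alpha(G,j)$ for all forbidden $j$, in parallel;\\
{\bf endwhile};\\
{\bf return} $G$;
\end{tabbing}
\end{minipage}}}
\caption{The algorithm $LLP$ of \cite{garg2018}.\label{fig:llp}}
\end{figure}

Fig.~\ref{fig:llp} shows the algorithm. A {\em round} is one execution of the
loop body, and it is {\em completed} if it does not return null. The
{\em states} of the run are the zero vector and the values of $G$ after the
completed rounds. In the example, they are $(0,0)$, $(1,1)$ and $(1,2)$.

\begin{theorem}[Garg \cite{garg2018}]\label{thm:main}
Let $B$ be lattice-linear, let $\alpha$ be an advancement function, and let
$\delta>0$. Suppose that $\alpha(G,j)\ge G[j]+\delta$ whenever $j$ is
forbidden in a state $G$. If some vector is feasible, then there is a least
feasible vector and $LLP$ returns it. Otherwise, $LLP$ returns null. At most
$\sum_j\lfloor T[j]/\delta\rfloor$ rounds are completed.
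\end{theorem}
\begin{proof}
Component $j$ can be raised at most $\lfloor T[j]/\delta\rfloor$ times, so
$LLP$ halts within the stated bound. A returned vector has no forbidden index
and is therefore feasible; in particular, the output is null if nothing is
feasible.

Let $V$ be any feasible vector, and let $G$ be the last state below $V$ (the
state $0$ is below $V$). By \eqref{eq:adv}, a round started at $G$ would have
$\alpha(G,j)\le V[j]\le T[j]$ for every forbidden $j$, so it would produce a
later state below $V$. Hence no round starts at $G$, and $LLP$ returns $G$.
Thus the output is a feasible vector below every feasible $V$.
\end{proof}

The proof uses each of the three hypotheses once, and it uses no meets, joins
or distributivity. The hypothesis on $\delta$ cannot simply be dropped. With
$n=1$, $T=1$, $B\equiv(G=1)$ and $\alpha(G,1)=(G+1)/2$, the run is infinite.

We require the gap $\delta$ only at the states of the run, whereas
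\cite{garg2018} requires it whenever an index is forbidden. Our hypothesis is
the weaker one, and over the reals the difference matters. If the least
feasible vector has a positive component $j$, then lowering that component by
a small $\epsilon$ gives a vector in which $j$ is forbidden and can be
advanced by at most $\epsilon$.

We now compare the proof with the inductive ones. The arguments of
\cite{apt1999,garggarg2026} are iterative forms of the Knaster--Tarski theorem
\cite{tarski1955}. They do not apply to $LLP$ as stated, because $\alpha$ need
not be monotone and may exceed $T$. One can adapt them by using
\eqref{eq:adv} in place of monotonicity, and the original proof rests on the
same inequality. Either way, one establishes a statement about all states,
deduces from it that null is returned only when nothing is feasible, and uses
it again to show that a returned vector is least. The proof above examines a
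single state, and both conclusions are contained in the fact that $LLP$
returns that state.

{\bf Remark.} Implementations often recognize only some of the forbidden
indices, and they may read outdated values \cite{garg2021}. The proof covers
this too. Suppose that the algorithm keeps starting rounds until $G$ is
feasible or null is returned, and that each round treats a nonempty set of
indices. For each such $j$, it uses $\alpha(X,j)$ in place of $\alpha(G,j)$,
where $X\in L$ is a view such that $X\le G$, $X[j]=G[j]$, the index $j$ is
forbidden in $X$, and $\alpha(X,j)\ge X[j]+\delta$. The only change in the
proof is that \eqref{eq:adv} is applied at $X$, which is allowed because
$X\le G\le V$.

\section{Arbitrary Predicates and the Number of Rounds}
\label{sec:any}
We now return to the algorithm exactly as in Fig.~\ref{fig:llp}. Neither the
finiteness of the run nor the second paragraph of the proof used
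lattice-linearity, except to call the output feasible. This lets us identify
the output for any predicate.

\begin{theorem}\label{thm:any}
Let $B$ be any predicate on $L$, and let $\alpha$ and $\delta$ be as in
Theorem~\ref{thm:main}.\\
(a) If some vector is feasible, then $LLP$ returns the componentwise infimum
$m$ of the feasible vectors after at most $\max_j\lfloor m[j]/\delta\rfloor$
rounds.\\
(b) Otherwise, $LLP$ returns null after completing at most
$\min_j\lfloor T[j]/\delta\rfloor$ rounds.
\end{theorem}
\begin{proof}
(a) As in Theorem~\ref{thm:main}, the output is a vector below every feasible
vector. Since the states increase, all of them are below $m$. If
$G[j]<m[j]$, then no feasible $H$ has $H[j]=G[j]$, so $j$ is forbidden in
$G$. Thus the loop continues until $G=m$, and component $j$ rises by at least
$\delta$ in every round until it equals $m[j]$.\\
(b) Every index is forbidden in every state. So the loop can be left only by
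returning null, and every completed round raises all components by at least
$\delta$.
\end{proof}

Without lattice-linearity, the output need not be feasible. Take integer
vectors with $T=(2,2)$ and unit advances, and let $(1,2)$ and $(2,1)$ be the
only feasible vectors. Then $LLP$ returns $(1,1)$. In general, a least
feasible vector exists exactly when $m$ is feasible, so one evaluation of $B$
on the output decides the matter.

The bound in (a) is attained over the integers with unit advances and
$\delta=1$. In the example of Section~\ref{sec:llp} it gives two rounds, where
the bound $\sum_j\lceil T[j]/\delta\rceil$ of \cite{garg2018} gives six. Note
that Theorem~\ref{thm:any} relies on advancing {\em all} forbidden indices,
and recognizing all of them may be expensive. It makes no claim about the
implementations in the remark above.

\section{Conclusions and Future Work}
\label{sec:conc}
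We have shown that, for a lattice-linear predicate and advances of at least
$\delta$, the correctness of $LLP$ follows from one observation: the last
state below any feasible vector is the output.

Two questions remain. For which predicates can all forbidden indices be
recognized more cheaply than by solving the problem? When a test recognizes
only some of them, which conditions keep the number of rounds near the maximum
in Theorem~\ref{thm:any} rather than the sum in Theorem~\ref{thm:main}?

\end{document}
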